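\documentclass[]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title[Deep neural network from coarse initial parameters]
{Pointwise convergence of a deep neural network to the indicator function of a ball from coarse initial parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study gradient descent for the deep ReLU network with which Kawasumi and Yoneda approximate the indicator function of a $d$-dimensional ball. Their theorem requires large initial weights whose directions become dense as the width $N$ grows. We show that, for all nonzero initial weights and every step size, the network converges off finitely many hyperplanes to the indicator function of a polytope, and the loss converges at the exact order $t^{-1/3}$. For almost every initial parameter satisfying a step size bound and a loss bound, both independent of $N$, this polytope differs from the ball by a volume $O(N^{-\alpha})$. Pointwise convergence to the ball follows even when the initial networks stay away from it. In the plane no loss bound is needed and the limit is a regular polygon.
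\end{abstract}

\maketitle

\section{Introduction}

In this paper we show that training alone can make a deep neural network converge at every point to a function whose Fourier series diverges on a dense set. Fix $d\ge2$, put
\[
Q:=[-1,1]^d,\qquad B:=\{x\in\R^d:|x|\le1/2\},
\]
and let $f^\circ:=1_B$. Given a model $f_N(W,x)$ with parameter $W$ and a step size $\eta>0$, consider the gradient descent
\begin{equation}\label{GD}
E(W):=\frac12\int_Q|f_N(W,x)-f^\circ(x)|^2dx,\qquad W^{t+1}=W^t-\eta\nabla E(W^t).
\end{equation}
We write $f_N^\circ(x):=\lim_{t\to\infty}f_N(W^t,x)$ at the points where the limit exists. Kawasumi and Yoneda \cite{KY} asked, for $\eta=1$, whether some initial parameters $W^0_N$ give
\begin{equation}\label{goal}
\lim_{N\to\infty}f_N^\circ(x)=f^\circ(x)\quad\text{for all}\quad x\in Q.
\end{equation}
Their main theorem asserts \eqref{goal}, with a rate $t^{-1/3}$ in $t$, for a network of width $O(N)$ and depth $O(\log N)$. It assumes that the initial weights are large, with a threshold chosen after $N$, and that their directions become dense. The shape of the limit is then supplied by the initialization. We consider a stronger requirement.

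\begin{question}\label{question}
Does \eqref{goal} hold for almost all initial parameters, subject only to conditions that do not tighten as $N\to\infty$? In particular, can it hold when the initial functions $f_N(W_N^0)$ stay away from $f^\circ$?
\end{question}

Three lines of earlier work bear on this question. The first concerns the limit in $t$. The weights diverge, so one needs convergence of $W^t/|W^t|$. For gradient flows this is the version at infinity of Thom's gradient conjecture. Following Kurdyka, Mostowski and Parusi\'nski \cite{KMP}, Grandjean \cite{Gra} proved it for semialgebraic $C^2$ functions; see also Ji and Telgarsky \cite{JT} for homogeneous networks. Recent preprints of Do, Jentzen and Kuckuck treat all definable $C^1$ functions \cite{DJK1} and establish non-oscillation \cite{DJK2}. These theorems are in continuous time and do not cover the iteration \eqref{GD}. We adapt the control function of \cite{KMP}, combined with the discrete length estimate of \cite{AMA}.

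The second is the avoidance of saddle points from almost every starting point, due to Lee, Simchowitz, Jordan and Recht \cite{LSJR}; see \cite{PPW} for vanishing step sizes. We use the same idea at infinity. It does not exclude the merging of neurons, where the limiting loss is singular, and for this we give a separate volume argument.

The third is the approximation of a ball by circumscribed polytopes with $N$ facets. Those of least volume touch the ball at the centroids of their facets (Lindel\"of \cite{L}), and their excess volume is of order $N^{-2/(d-1)}$ (see Gruber \cite{Gru}). Gradient descent, however, need not find a global minimizer. The same difficulty is familiar for centroidal Voronoi tessellations \cite{DFG,AI}. Our main geometric result (Lemma \ref{round} and Proposition \ref{landscape}) says that \emph{every} second-order critical polytope in the interior of $Q$ has excess volume $O(N^{-\alpha})$. We know of no earlier result of this kind, nor of an earlier strengthening of \cite{KY}.

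Section 2 recalls what happens for Fourier series. Section 3 describes the network and states the main theorem, which is proved in Section 4. The appendix contains three semialgebraic inequalities.

\section{The Fourier series case}

Let $f_N(W,\cdot)$ range over the real trigonometric polynomials with frequencies $\pi k$, $k\in\mathbb Z^d$, $|k|<N$, and let $W$ be the coordinates in an orthonormal basis. For $0<\eta<2$, each step of \eqref{GD} multiplies the difference between $W^t$ and the vector of Fourier coefficients of $f^\circ$ by $1-\eta$. Hence $f_N^\circ$ is the spherical partial sum, whatever $W^0$ is.

\begin{proposition}[Kuratsubo \cite{K}; see also {\cite[Section 2]{KY}}]
If $d\ge5$, then $f_N^\circ(x)$ diverges as $N\to\infty$ at every rational point $x$.
\end{proposition}

For this model, therefore, no initial parameters give \eqref{goal}.

\section{The deep neural network case}

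We use the network of \cite{KY}, with the immaterial change of sign $w_j\mapsto-w_j$. Let $h(s):=\max\{s,0\}$ and $W=(w_1,\dots,w_N)\in\R^{Nd}$. The first layer consists of the neurons $h(b_j-w_j\cdot x)$, where $b_j:=1+|w_j|/2$. The later layers are fixed. They combine neurons in pairs by means of
\[
\min\{s,s'\}=h\Big(\frac{s+s'}2\Big)-h\Big(\frac{s-s'}2\Big)-h\Big(\frac{s'-s}2\Big)\qquad(s,s'\ge0),
\]
and the output is cut off at $1$. Thus
\begin{equation}\label{network}
f_N(W,x)=\min\{1,h(1-g(x))\},\qquad g:=\max_jg_j,\qquad g_j(x):=w_j\cdot x-\frac{|w_j|}2.
\end{equation}
We allow any $N\ge1$. Note that $f_N=1$ on $B$. For $w_j\ne0$ set
\[
a_j:=|w_j|,\qquad\nu_j:=\frac{w_j}{a_j},\qquad\zeta_j:=\nu_j\cdot x-\frac12,\qquad y_j:=x-\frac{\nu_j}2,
\]
so that $g_j=a_j\zeta_j$ and $\nabla_{w_j}g_j=y_j$. The transition layer and its convex cells are
\[
L:=\{x\in Q:0<g<1\},\qquad D_j:=\{x\in L:g_j=g\}.
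\]
If the $w_j$ are distinct, differentiation under the integral gives $-\nabla E=G=(G_j)_j$, where
\begin{equation}\label{gradient}
G_j:=\chi_j\int_{D_j}(1-g)\,y_j\,dx
\end{equation}
and $\chi_j=1$. If several weights coincide, they share their cell with factors $\chi_j\ge0$ of sum $1$, chosen by any fixed rule, for example by back propagation. So \eqref{GD} means $W^{t+1}=\Phi(W^t)$ with $\Phi(W):=W+\eta G(W)$.

We write $|A|$ for the measure of $A$ in its natural dimension. For a finite set $S\subset\mathbb S^{d-1}$, define a polytope and its tangent facets by
\[
P(S):=\{x\in Q:e\cdot x\le\tfrac12\text{ for all }e\in S\},\qquad F_e:=\{x\in P(S):e\cdot x=\tfrac12\}.
\]
Our two conditions on the initial parameters are the step size condition
\begin{equation}\label{step}
W^0\in\cU:=\{W:|w_j|>\Lambda\eta\text{ for all }j\},
\end{equation}
where $\Lambda$ depends only on $d$, and the coarse loss condition
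\begin{equation}\label{coarse}
E(W^0)<\epsilon_d:=\tfrac12\big|\operatorname{conv}\big(B\cup\{(1,0,\dots,0)\}\big)\setminus B\big|.
\end{equation}
We can now state the main theorem.

\begin{theorem}\label{main}
Let $d\ge2$. There are $\Lambda,C,\alpha>0$, depending only on $d$, such that the following holds for all $N\ge1$ and $\eta>0$.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item Let $w_1^0,\dots,w_N^0$ be any nonzero vectors. Then $W^t/|W^t|$ converges. Let $S$ be the set of directions of the nonzero components of the limit, and let $P:=P(S)$. Each $F_e$ has centroid $e/2$. If $x\in B$ or $x\in Q\setminus\bigcup_{e\in S}F_e$, then
\[
f_N(W^t,x)=1_P(x)\quad\text{for all large }t.
\]
Moreover, as $t\to\infty$, with constants depending on the trajectory,
\[
|W^t|\asymp t^{1/3},\qquad E(W^t)-\tfrac12|P\setminus B|\asymp t^{-1/3}.
\]
\item For every $W^0$ satisfying \eqref{step}, we have $|P\setminus B|\le2E(W^0)$.
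\item For almost every $W^0$ satisfying \eqref{step}, we have $\#S=N$. Whenever $\#S=N$, let $F_j$ be the facet with normal $\lim\nu_j^t$, and put $P^t:=P(\{\nu_j^t\}_j)$ and $A:=(2/\eta)^{1/3}\sum_j|F_j|^{2/3}$. Then $|w_j^t|\sim(\eta|F_j|t/2)^{1/3}$ and, for $1\le p<\infty$,
\[
E(W^t)-\tfrac12|P\setminus B|\sim\frac A6\,t^{-1/3},\qquad
\|f_N(W^t)-1_{P^t}\|_{L^p}^p\sim\frac A{p+1}\,t^{-1/3}.
\]
\item For almost every $W^0$ satisfying \eqref{step} and \eqref{coarse},
\[
|P\setminus B|\le CN^{-\alpha}.
\]
If $d=2$ and $N\ge4$, then for almost every $W^0$ satisfying \eqref{step} alone, $P$ is a regular $N$-gon circumscribed about $B$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{pointwise}
Let $W_N^0$ satisfy \eqref{step} for each $N$. Assume either that $E(W_N^0)\to0$, or that for all large $N$ the parameter $W_N^0$ lies outside the null set in {\rm(iv)} and, if $d\ge3$, satisfies \eqref{coarse}. Then for every $x\in Q$ and all large $N$, the limit $f_N^\circ(x)$ exists and equals $f^\circ(x)$. In particular, Question \ref{question} has an affirmative answer for this network.
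\end{corollary}

\begin{proof}
For $x\in B$ there is nothing to prove. If $x\in P\setminus B$, then $|P\setminus B|\ge|\operatorname{conv}(B\cup\{x\})\setminus B|>0$. By (ii) or (iv) this fails for large $N$. Then $x\notin P$ and (i) applies.
\end{proof}

\begin{remark}
In \cite{KY} it is assumed that $P^0\to B$ as $N\to\infty$ and that $|w_j^0|>1/\delta$ for a sufficiently small $\delta=\delta(N)$. With $\delta(N)\to0$ this gives $E(W_N^0)\to0$, the first case of Corollary \ref{pointwise}. The second case asks much less. Adding a neuron never increases $E$, so \eqref{coarse} can be secured by a number of neurons depending only on $d$. All the others may have bounded lengths and nearly the same direction. Another example is given by independent weights, uniform in $\{a<|w|<2a\}$ with a fixed large $a=a(d,\eta)$. Then \eqref{goal} holds almost surely, although $f_N(W_N^0,x)\ge1-2a(|x|-1/2)$ outside $B$ for every $N$.
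\end{remark}

\begin{remark}
The proof in \cite{KY} uses that $\nabla_{w_j}E$ is parallel to $w_j$, so that $P^t=P^0$. This is not so in general. If the directions are fixed and distinct and all lengths tend to infinity, \eqref{gradient} gives $a_jG_j\to\frac12\int_{F_{\nu_j}}y_j$. This vector is orthogonal to $w_j$, and it vanishes only if $\nu_j/2$ is the centroid of the facet. The argument of \cite{KY} therefore describes descent in the lengths alone. We treat the full gradient and do not rely on that argument. The last formula in (iii) is the sharp form of the $L^p$ estimate of \cite{KY}, with $P^t$ in place of $P^0$.
\end{remark}

\begin{remark}
The null set in (iv) cannot be omitted: if ties are shared equally, repeated neurons never separate. We do not know whether \eqref{coarse} can be omitted for $d\ge3$, or whether $\alpha$ can be raised to the best conceivable value $2/(d-1)$, as it can for $d=2$. For fixed $N$ we claim neither a rate for $P^t\to P$ nor a limit in $t$ on $F_e\setminus B$. Corollary \ref{pointwise} needs neither.
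\end{remark}

\section{Proof of the main theorem}

In Lemma \ref{basic}, Lemma \ref{round} and Proposition \ref{landscape}, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d$. Elsewhere they may depend on the trajectory, but not on $t$, and we often omit the index $t$. We use two standard facts.

\smallskip\noindent
(C) The mean of a nonnegative affine function over a convex body in $\R^m$ is at least $1/(m+1)$ times its maximum \cite[\S34]{BF}.

\smallskip\noindent
(D) Let $\Omega(s)=\{x:\ell_k(s,x)\ge0\text{ for all }k\}$, where the finitely many $\ell_k$ are smooth, and affine in $x$. Suppose that $\Omega(s_0)$ is bounded with nonempty interior, and that those sets $\{\ell_k(s_0,\cdot)=0\}$ which meet it are pairwise distinct hyperplanes. Then, for smooth $\varphi$, the integral $\int_{\Omega(s)}\varphi(s,x)dx$ is $C^1$ near $s_0$, with derivative
\[
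\int_\Omega\partial_s\varphi+\sum_k\int_{\Omega\cap\{\ell_k=0\}}\varphi\,\frac{\partial_s\ell_k}{|\nabla_x\ell_k|}.
\]

\subsection{One step of the descent}

\begin{lemma}\label{basic}
Let all $w_j$ be nonzero, $m_j:=\chi_j|D_j|$ and $a:=\max_ja_j$. Then
\begin{gather}
w_j\cdot G_j=\chi_j\int_{D_j}g(1-g)\ge0,\qquad W\cdot G\gtrsim\min\{a,1/a\},\label{radial}\\
m_j^2\lesssim|G_j|\lesssim m_j\lesssim\min\{1,1/a_j\},\label{mass}
\end{gather}
and for every $\xi\in\R^{Nd}$,
\begin{equation}\label{semiconcave}
E(W+\xi)\le E(W)-G\cdot\xi+C\sum_j\Big(m_j+\frac{m_j+|\xi_j|}{a_j}\Big)|\xi_j|^2.
\end{equation}
\end{lemma}

\begin{proof}
The identity in \eqref{radial} follows from $w_j\cdot y_j=g_j$. Let $a_i=a$, and let $u$ be a unit vector with $u\cdot\nu_i\ge3/4$. The function $g$ is $a$-Lipschitz, $g(u/2)\le0$ and $g(u)\ge a/4$. So the integral of $g(1-g)1_L$ over the segment $[u/2,u]$ is at least $a^{-1}\int_0^{\min\{1,a/4\}}v(1-v)dv$. Integration in $u$ completes \eqref{radial}.

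A slab $\{x\in Q:s<g_j<s+\delta\}$ has measure at most $C_0\delta/a_j$. This gives the upper bounds in \eqref{mass}. With $\delta:=a_j|D_j|/(4C_0)\le1/4$, it also shows that $\delta\le g\le1-\delta$ on at least half of $D_j$. Hence $a_j|G_j|\ge\chi_j\delta|D_j|/4$, and the lower bound follows.

For \eqref{semiconcave}, note that $E=\frac12\int_Qf_N^2-\frac12|B|$. On $\{g\le0\}$ we have $f_N(W+\xi)\le1=f_N(W)$. On $\{g_j=g>0\}$, let $\delta$ now denote the increment of $g_j$. Then $|\delta|\lesssim|\xi_j|$, $\delta\ge\xi_j\cdot y_j-|\xi_j|^2/(4a_j)$, and
\[
\tfrac12f_N(W+\xi)^2\le\tfrac12h(1-g-\delta)^2\le\tfrac12h(1-g)^2-h(1-g)\delta+\tfrac12\delta^21_{\{g<1+|\delta|\}}.
\]
Multiply by $\chi_j$, integrate, use the slab estimate, and sum over $j$.
\end{proof}

By \eqref{radial} no $a_j$ decreases, so $\Phi(\cU)\subset\cU$. By \eqref{mass} and \eqref{semiconcave} we can fix $\Lambda=\Lambda(d)$ such that, for $W\in\cU$ and $\max_j|\xi_j|\le1$,
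\begin{equation}\label{onU}
\eta|G_j|\le\frac14,\qquad E(W+\xi)\le E(W)-G\cdot\xi+\frac{|\xi|^2}{4\eta}.
\end{equation}
Taking $\xi=\eta G$ shows that $E$ decreases along trajectories in $\cU$. Thus (ii) will follow from (i).

Now take any trajectory as in (i), and put $r:=|W|$. The increment of $a_j^2$ is $2\eta w_j\cdot G_j+\eta^2|G_j|^2\lesssim1/a_j$, and by \eqref{radial} the increment of $r^2$ is $\gtrsim1/r$. Hence
\begin{equation}\label{growth}
r\asymp t^{1/3},\qquad|G|\gtrsim r^{-2}.
\end{equation}
Also $G\to0$. Indeed, if $a_j\to\infty$ we use \eqref{mass}, and if $a_j$ is bounded then $\sum_t|G_j^t|^2<\infty$. Finally, \eqref{mass} and \eqref{semiconcave} give
\begin{equation}\label{descent}
E(W^{t+1})\le E(W^t)-\eta|G^t|^2+C|G^t|^{5/2}.
\end{equation}
So $E(W^t)$ eventually decreases to a limit $E_\infty$.

\subsection{Convergence of the directions}

Let $\Gamma$ be the set of all pairs $(W,G)\in\R^{Nd}\times\R^{Nd}$ such that $W\ne0$ and $E(W+\xi)\le E(W)-G\cdot\xi+o(|\xi|)$. It contains every $(W^t,G^t)$. On $\Gamma$ define
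\[
\omega:=W/r,\quad\cE:=E-E_\infty,\quad K:=r\cE,\quad\mu:=r^2G\cdot\omega,\quad\lambda:=r^2|G-(G\cdot\omega)\omega|.
\]
The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{loj}
The following hold on $\Gamma$.
\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item There is $\epsilon>0$ such that $r|G|\ge\epsilon\cE$ if $r\ge1/\epsilon$ and $0<\cE\le\epsilon$.
\item For each $M$ there is $\epsilon\in(0,1)$ such that $|K-\mu|\le r^{-\epsilon}(1+\lambda)$ if $r\ge1/\epsilon$ and $|K|\le M$.
\item For each $K_\infty\in\R$ there are $\kappa\in(\frac12,1)$ and $\epsilon>0$ such that $|K-K_\infty|^\kappa\le\lambda+r^{-\epsilon}$ if $r\ge1$ and $|K-K_\infty|\le\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{direction}
The sequence $\omega^t$ converges, and $K_t$ converges to some $K_\infty\in(0,\infty)$. Along a suitable sequence of times, $|G|\lesssim r^{-2}$ and $\mu\to K_\infty$.
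\end{proposition}

\begin{proof}
All estimates are for large $t$. By \eqref{descent}, $\cE_t-\cE_{t+1}\gtrsim|G^t|^2$. With \eqref{growth} this gives $\cE_t\gtrsim t^{-1/3}$. With Lemma \ref{loj}(a) it gives $\cE_{t+1}^{-1}-\cE_t^{-1}\gtrsim t^{-2/3}$, hence $\cE_t\lesssim t^{-1/3}$. So $K_t\asymp1$.

We have $|G|^2=r^{-4}(\lambda^2+\mu^2)$ and $0\le r_{t+1}-r_t\le\eta\mu r^{-2}+\eta^2|G|^2/(2r)$. Therefore
\begin{align*}
K_{t+1}-K_t&\le r_t(\cE_{t+1}-\cE_t)+\cE_t(r_{t+1}-r_t)\\
&\le\eta r^{-3}\big(-\lambda^2+\mu(K-\mu)+C(\lambda^2+\mu^2)|G|^{1/2}\big).
\end{align*}
By Lemma \ref{loj}(b), $0\le\mu\lesssim1+\lambda$. The last two terms in the bracket are thus $O(r^{-\epsilon})$ when $\lambda\le1$, and $o(\lambda^2)$ when $\lambda>1$. Hence
\[
K_{t+1}-K_t\le-c\lambda_t^2/t+Ct^{-1-\epsilon/3},
\]
and $K_t$ has a limit $K_\infty$. For a sufficiently small $\sigma>0$, the sequence $H_t:=K_t-K_\infty+t^{-2\sigma}$ satisfies
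\[
H_t-H_{t+1}\gtrsim(\lambda_t+t^{-\sigma})^2/t.
\]
It decreases to $0$, and Lemma \ref{loj}(c) gives $H_t^\kappa\lesssim\lambda_t+t^{-\sigma}$. By concavity,
\[
H_t^{1-\kappa}-H_{t+1}^{1-\kappa}\ge(1-\kappa)H_t^{-\kappa}(H_t-H_{t+1})\gtrsim\lambda_t/t.
\]
Thus $\sum_t\lambda_t/t<\infty$. Since $|\omega^{t+1}-\omega^t|\le\eta\lambda r^{-3}\lesssim\lambda_t/t$, the sequence $\omega^t$ converges. Moreover $\lambda_t\to0$ along a subsequence, and Lemma \ref{loj}(b) gives the last assertion.
\end{proof}

This does not yet control the neurons with $a_j=o(r)$, and several neurons may have the same limiting direction. The next lemma deals with both points.

\begin{lemma}\label{cluster}
Let $t\to\infty$ along a sequence on which $r|G|\to0$ and every $\nu_j$ converges. Let $S'$ be the set of the limits and $J_e:=\{j:\nu_j\to e\}$. Pass to a subsequence so that a fixed index $i=i(e)$ maximizes $a_j$ over $J_e$. Then, for each $e\in S'$,
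\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item $|G|\gtrsim a_i^{-2}$, and in particular $a_i\to\infty$;
\item $|\nu_j-\nu_i|=o(1/r)$ for $j\in J_e$;
\item if $F_e$ is the facet of $P(S')$ and $\varphi$ is continuous, then
\[
a_i\sum_{j\in J_e}\chi_j\int_{D_j}\varphi(x,g(x))\,dx\to\int_{F_e}\int_0^1\varphi(x,v)\,dv\,dx;
\]
\item the centroid of $F_e$ is $e/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a small ball $U\subset Q$ centered at $e/2$ on which, eventually, $g_k<0$ for all $k\notin J_e$. On $U$ the function $h(g)$ is $a_i$-Lipschitz. The proof of \eqref{radial}, applied to radial segments in $U$, gives $\sum_{j\in J_e}w_j\cdot G_j\gtrsim1/a_i$. This proves (a).

Let $\theta:=\max_{j\in J_e}|\nu_j-\nu_i|$, attained at $j$. Then $\theta\to0$, and we may assume $\theta>0$. The unit vector $u:=(\nu_j-\nu_i)/\theta$ satisfies $u\cdot\nu_i\to0$. So there is a $(d-1)$-dimensional disc
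\begin{equation}\label{disc}
\Delta\subset U\cap\{\zeta_i=0\}\cap\{u\cdot x\ge2c\}
\end{equation}
whose radius and distance from $\partial U$ are bounded below. For $x_0\in\Delta$ we have
\[
\zeta_k(x_0-s\nu_i)=(\nu_k-\nu_i)\cdot x_0-s\,\nu_k\cdot\nu_i.
\]
Hence $s\mapsto g(x_0-s\nu_i)$ is positive up to a first zero $s_0\in[2c\theta,C\theta]$. As $g$ is $r$-Lipschitz, the points with $0<s_0-s<\min\{c\theta,1/(2r)\}$ belong to
\[
\Omega:=\{x\in U:0<g<\tfrac12,\ \zeta_i\le-c\theta\}.
\]
It follows that $\chi_k|D_k\cap\Omega|\gtrsim\min\{\theta,1/r\}$ for some $k\in J_e$.

On $D_k$ we have $a_i\zeta_k\ge a_k\zeta_k\ge a_i\zeta_i$. So the affine function $\ell:=\zeta_k-\zeta_i$ is nonnegative on $D_k$, and it is at least $c\theta$ on $D_k\cap\Omega$. Apply (C) to $\ell$ on the convex set $\{(x,v):x\in D_k,\ 0\le v\le1-g_k(x)\}$. Since $(\nu_k-\nu_i)\cdot y_k=\ell-|\nu_k-\nu_i|^2/4$, we obtain
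\[
\theta|G_k|\ge(\nu_k-\nu_i)\cdot G_k\ge\Big(\frac{c\theta}{d+2}-\frac{\theta^2}4\Big)\chi_k\int_{D_k}(1-g)\gtrsim\theta\min\{\theta,1/r\}.
\]
As $|G|=o(1/r)$, this proves (b).

By (b), $\max_{j\in J_e}h(g_j)=h(g_i)+o(1)$ uniformly on $Q$, and $-o(1)<g_i<1$ on $\bigcup_{j\in J_e}D_j$. Use the coordinates $x=x_0+v\nu_i/a_i$ with $\zeta_i(x_0)=0$, so that $v=g_i(x)$, and identify $\{\zeta_i=0\}$ with its limit by a rotation tending to the identity. Because $a_{i(e')}\to\infty$ for all $e'\in S'$, the indicator function of $\bigcup_{j\in J_e}D_j$ converges almost everywhere to that of $F_e\times(0,1)$. This proves (c). In particular $a_i\sum_{j\in J_e}G_j\to\frac12\int_{F_e}(x-e/2)dx$. The left side tends to $0$, which is (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(i), (ii)}]
Apply Lemma \ref{cluster} to a subsequence of the times in Proposition \ref{direction}. By (a), $a_{i(e)}\gtrsim r$ for every $e\in S'$, so $S'=S$. Then (d) is the centroid property. Along this subsequence $f_N\to1_P$ almost everywhere, so $E_\infty=\frac12|P\setminus B|$. The rates follow from \eqref{growth} and $K_t\asymp1$.

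If $x\in Q\setminus P$, then $g(x)\to\infty$ along the full sequence, so $f_N(W^t,x)=0$ eventually. Suppose that some $\nu_j^t$ has a limit point $e'\notin S$. Along the corresponding times,
\[
\limsup f_N(W^t,x)\le1_P(x)\min\big\{1,h\big(1-a_j^0(e'\cdot x-\tfrac12)\big)\big\}.
\]
Since $e'/2$ is an interior point of $P$, this forces $E_\infty<\frac12|P\setminus B|$, a contradiction. So all limit points lie in $S$. If $e\cdot x<1/2$ for all $e\in S$, we conclude that $g(x)<0$ and $f_N(W^t,x)=1$ eventually. This proves (i), and with it (ii).
\end{proof}

\subsection{Neurons almost never merge}

Let $W,W'\in\cU$ with $\max_j|w_j-w_j'|\le1$. Adding the inequalities \eqref{onU} at $W$ and at $W'$ gives
\begin{equation}\label{monotone}
(\Phi(W)-\Phi(W'))\cdot(W-W')\ge\tfrac12|W-W'|^2.
\end{equation}
Since $\eta|G_j|\le1/4$, this applies whenever $|\Phi(W)-\Phi(W')|\le1/2$. Hence $\Phi$ is injective on $\cU$ with a locally Lipschitz inverse, and preimages of null sets are null. We show that merging forces $\Phi$ to expand volume faster than there is room for.

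\begin{proposition}\label{nomerge}
For almost every $W^0\in\cU$ we have $\#S=N$.
\end{proposition}

\begin{proof}
Let $\mathcal O$ consist of those $W\in\cU$ such that, for each $j$, no two of the vectors $w_j$, $w_j-w_k$ $(k\ne j)$ and the coordinate vectors are parallel. It is open and of full measure, so almost every trajectory stays in it. By (D), $G$ is $C^1$ on $\mathcal O$. The matrix $DG=-\nabla^2E$ is symmetric, and $D\Phi\ge I/2$ by \eqref{monotone}. With $\Sigma_j:=\{x\in Q:g_j=g=0\}$, (D) gives
\begin{equation}\label{trace}
\begin{split}
\operatorname{tr}DG={}&\sum_j\Big(\frac1{a_j}\int_{\Sigma_j}|y_j|^2-\int_{D_j}|y_j|^2\Big)-\sum_j\frac{d-1}{2a_j}\int_{D_j}(1-g)\\
&+\sum_{j\ne k}\frac1{|w_j-w_k|}\int_{D_j\cap D_k}(1-g)|y_j|^2.
\end{split}
\end{equation}
The integrals over $\Sigma_j$ and $D_j\cap D_k$ are $(d-1)$-dimensional.

Put $\mathcal J_T:=\prod_{t<T}\det D\Phi(W^t)$. Since $\Phi^T$ is injective and moves points by $O(T)$, the integral of $\mathcal J_T$ over a bounded set of initial parameters is $O(T^{Nd})$. By Fatou's lemma, $\liminf_TT^{-Nd}\mathcal J_T<\infty$ almost everywhere. So it suffices to prove $\log\mathcal J_T\gtrsim T^{2/3}$ for large $T$, for each trajectory in $\mathcal O$ with $\#S<N$.

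Call $t$ \emph{good} if $|G|\le r^{-5/4}$. Since $\sum_{t\ge T}|G^t|^2\lesssim\cE_T\lesssim T^{-1/3}$, only $O(T^{1/2})$ times in $[T,2T]$, and hence in $[0,T]$, are not good. Each of them contributes at least $-Nd\log2$ to $\log\mathcal J_T$. It remains to show that
\begin{equation}\label{expand}
\log\det D\Phi(W^t)\gtrsim1/r\quad\text{for all large good }t.
\end{equation}
By passing to subsequences, it is enough to do this along a sequence of good times as in Lemma \ref{cluster}. The proof of (i) shows that $S'=S$. Thus $a_{i(e)}\asymp r$ for every $e$, and $|L|\lesssim1/r$ by Lemma \ref{cluster}(c). We estimate the three sums in \eqref{trace}.

The projection of $\bigcup_{j\in J_e}\Sigma_j$ along $e$ eventually covers any compact subset of the relative interior of $F_e$, from distance $o(1)$. Therefore
\[
\sum_{j\in J_e}\frac1{a_j}\int_{\Sigma_j}|y_j|^2\ge\frac1{a_i}\Big(\int_{F_e}|x-e/2|^2-o(1)\Big).
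\]
By Lemma \ref{cluster}(c), the first sum in \eqref{trace} is at least $-o(1/r)$.

Next let $j\in J_e\setminus\{i\}$ and $u:=(\nu_j-\nu_i)/|\nu_j-\nu_i|$. As before $\zeta_j\ge\zeta_i$ on $D_j$, that is, $u\cdot x\ge0$. Since $u\cdot y_j=u\cdot x+o(1)$ and $G_j=o(1/r)$, we get $\int_{D_j}(1-g)\,u\cdot x=o(1/r)$. Since $u\cdot e\to0$, Lemma \ref{cluster}(c) shows that the part of $D_j$ where $1-g<\delta$ or $u\cdot x<\delta$ has measure at most $(C\delta+o(1))/r$. Letting $\delta\to0$, we find
\begin{equation}\label{smallcell}
|D_j|=o(1/r)\qquad(j\in J_e\setminus\{i(e)\}).
\end{equation}
Hence the second sum in \eqref{trace} is $o(1/r)$.

Because $\#S<N$, some $J_e$ contains an index $j\ne i$. Take a disc $\Delta$ as in \eqref{disc} for the corresponding $u$, and consider the segments $x_0+v\nu_i/a_i$, $0\le v\le1/2$, with $x_0\in\Delta$. On them $\zeta_j>0$, $g\le\frac12+o(1)$ and $|y_i|\ge c$. They lie in $L\cap U$ and start outside $D_i$. By \eqref{smallcell}, they meet $D_i$ for all $x_0$ outside a set of measure $o(1)$. The cells are relatively closed in $L$, so each such segment meets $D_i\cap D_k$ for some $k\ne i$. These interfaces therefore have area $\gtrsim1$ inside the union of the segments. Since $|w_i-w_k|\le2r$, the third sum in \eqref{trace} is $\gtrsim1/r$.

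We have shown that $\operatorname{tr}DG\ge c/r$. By \eqref{semiconcave} and $|L|\lesssim1/r$, all eigenvalues of $DG$ are at least $-C/r$. Decrease the positive ones until the sum of all eigenvalues equals $c/r$. They are then all $O(1/r)$, so $\log\det(I+\eta DG)\ge\eta c/r-O(r^{-2})$. This is \eqref{expand}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(iii)}]
Let $\#S=N$. Then every $a_j\to\infty$ and the $\nu_j$ have distinct limits, so the proof of Lemma \ref{cluster}(c) works along the full sequence. It gives
\[
w_j\cdot G_j\sim\frac{|F_j|}{6a_j},\qquad\|f_N(W^t)-1_{P^t}\|_{L^p}^p=\int_L(1-g)^p\sim\sum_j\frac{|F_j|}{(p+1)a_j}.
\]
Since $|G_j|\lesssim1/a_j$, the increment of $a_j^3$ tends to $\eta|F_j|/2$. This yields the formulas for $|w_j^t|$ and for the $L^p$ norm. It also shows that $\mu=r\,W\cdot G$ converges. The limit is $K_\infty$ by Proposition \ref{direction}, so $\cE_t\sim W\cdot G\sim At^{-1/3}/6$.
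\end{proof}

\subsection{The limit is almost always stable}

For $Z=(z_1,\dots,z_N)$ with nonzero components, let $V(Z)$ be the volume of the polytope $\{x\in\R^d:z_j\cdot x\le|z_j|/2\text{ for all }j\}$. Let $\mathcal Z$ be the set of $Z$ whose directions are distinct and whose polytope lies in the interior of $Q$. If $\#S=N$ and $P\subset\operatorname{int}Q$, then $t^{-1/3}W^t$ converges to a point of $\mathcal Z$ by (iii).

\begin{proposition}\label{stable}
The function $V$ is $C^2$ on $\mathcal Z$. For almost every $W^0\in\cU$, if $t^{-1/3}W^t\to Z^*\in\mathcal Z$, then $\nabla V(Z^*)=0$ and $\nabla^2V(Z^*)\ge0$.
\end{proposition}

\begin{proof}
Let $Z^*\in\mathcal Z$, and let $\mathcal V(p_1,\dots,p_N):=|\{x:p_j\cdot x\le1\text{ for all }j\}|$ for $p_j$ near $2z_j^*/|z_j^*|$. By (D), $\nabla_{p_j}\mathcal V=-|p_j|^{-1}\int_{F_j}x$, where $F_j$ is the $j$-th facet. An affine subspace of codimension two lies in at most two tangent hyperplanes of $B$. So (D) applies again within the hyperplane of $F_j$, and $\mathcal V$ is $C^2$. The formula for $\nabla\mathcal V$ also shows that the centroid property means $\nabla V(Z^*)=0$.

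Since $\frac12f_N^2=\int_0^1(1-v)1_{\{g\le v\}}dv$, we have, for $Z$ near $Z^*$ and small $s>0$,
\[
E(Z/s)+\frac{|B|}2=\Psi(Z,s):=\int_0^1(1-v)\,\mathcal V\Big(\Big(\frac{z_j}{|z_j|/2+sv}\Big)_j\Big)dv.
\]
The function $\Psi$ is $C^2$ near $(Z^*,0)$, and $\Psi(\cdot,0)=V/2$.

Suppose that $M:=\frac12\nabla^2V(Z^*)$ has negative eigenvalues, all at most $-4\epsilon$. Let $X$ be the sum of their eigenspaces and $Y:=X^\perp$. Put $\eta_t:=\eta t^{-2/3}$. Choose an open ball $\mathcal B$ about $Z^*$ such that, for all large $T$ and all $t\ge T$, we have $\eta_t\|M\|\le1$ and $\|\nabla_Z^2\Psi(\cdot,t^{-1/3})-M\|\le\epsilon$ on $\mathcal B$. If two trajectories lie in $t^{1/3}\mathcal B$ for all $t\ge T$, their difference satisfies
\[
|\xi^{t+1}-(I-\eta_tM)\xi^t|\le\epsilon\eta_t|\xi^t|.
\]
Consequently $|\xi^t_X|\ge|\xi^t_Y|$ implies $|\xi_X^{t+1}|\ge(1+2\epsilon\eta_t)|\xi_X^t|\ge|\xi_Y^{t+1}|$. If this happens with $\xi^T\neq0$, then $|\xi^t|\gtrsim\exp(ct^{1/3})$, contradicting $|\xi^t|\lesssim t^{1/3}$. So the positions $W^T$ of such trajectories lie on a Lipschitz graph over a subset of $Y$. This is a null set, and so is its preimage under $\Phi^T$. Countably many balls $\mathcal B$ cover all points of $\mathcal Z$ at which $\nabla^2V$ has a negative eigenvalue, and the assertion follows.
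\end{proof}

\subsection{Stable polytopes are close to the ball}

The centroid property alone is not enough, as prisms over regular polygons show. We first deduce from stability that no facet is thin. In the next two statements we dilate by $2$. Thus $P\subset[-2,2]^d$ is a polytope whose facets $F_1,\dots,F_N$ touch the unit ball $B_1$ at their centroids $\nu_1,\dots,\nu_N$. Put $\rho_j:=\max_{x\in F_j}|x-\nu_j|$.

\begin{lemma}\label{round}
Suppose that the second variation of the volume under each rotation of $\nu_j$ is nonnegative. Then $F_j$ contains the $(d-1)$-dimensional disc with center $\nu_j$ and radius $c_0\rho_j$, where $c_0=c_0(d)>0$.
\end{lemma}

\begin{proof}
We drop $j$ and use the coordinate $y=x-\nu$ on $F$. Let $n$ be the outer normal of $\partial F$ within the hyperplane of $F$. The normal of the adjacent facet is $\nu\cos\vartheta+n\sin\vartheta$ with $0<\vartheta<\pi$. On the common ridge, $q:=y\cdot n=\tan(\vartheta/2)$, so that $2\cot\vartheta=1/q-q$.

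Rotate $\nu$ through an angle $s$ towards a unit vector $u\perp\nu$, and rotate the coordinates $y$ with it. By (D), $V'(s)=-\int_{F(s)}u\cdot y$. At $s=0$ the point $\nu+y$ has velocity $u-(u\cdot y)\nu$. So in these coordinates $\partial F$ has normal velocity $(u\cdot y)\cot\vartheta-u\cdot n$, and
\[
0\le V''(0)=|F|-\int_{\partial F}(u\cdot y)^2\cot\vartheta.
\]
Sum over an orthonormal basis of $\nu^\perp$. Since $\int_{\partial F}q=(d-1)|F|$ and $|y|\lesssim1$, we get $\int_{\partial F}|y|^2/q\lesssim|F|$. By the Cauchy--Schwarz inequality, $\int_{\partial F}|y|\lesssim|F|$.

For a unit vector $u\perp\nu$ let $b:=\max_Fu\cdot y$. By (C) and the centroid property, $|u\cdot y|\le(d-1)b$ on $F$. The field $|y|(u\cdot y)u$ has divergence at least $|y|$, so
\[
\int_F|y|\lesssim b\int_{\partial F}|y|\lesssim b|F|.
\]
On the other hand, if $y_0\in F$ and $|y_0|=\rho$, then $|y|\ge\rho/2$ on $\frac34y_0+\frac14F\subset F$. Hence $\int_F|y|\gtrsim\rho|F|$, and $b\gtrsim\rho$ for every $u$.
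\end{proof}

It could still happen that almost all facets crowd into a small region. We exclude this by a weighted divergence identity, in the spirit of the monotonicity formulas of geometric analysis. It shows that a single small facet forces the whole polytope to be close to the ball.

\begin{proposition}\label{landscape}
If every $F_j$ contains the disc with center $\nu_j$ and radius $c_0\rho_j$, then for some $\beta=\beta(d)>0$,
\[
|P\setminus B_1|\lesssim\big(\min_j\rho_j\big)^\beta\lesssim N^{-\beta/(d-1)}.
\]
\end{proposition}

\begin{proof}
Let $\rho_1=\min_j\rho_j$. The second inequality follows from $N\rho_1^{d-1}\lesssim|\partial P|\lesssim1$. For the first, set
\[
e:=\nu_1,\quad z:=e\cdot x,\quad z_j:=e\cdot\nu_j,\quad\delta_j:=|\nu_j-e|,\quad\psi:=1-z+\rho_1^2.
\]
Then $1-z_j=\delta_j^2/2$, and on $P$ we have $z\le1$ and $\rho_1^2\le\psi\lesssim1$. Up to null sets, $P\setminus B_1$ is the disjoint union of the sets $T_j:=\operatorname{conv}(\{0\}\cup F_j)\setminus\operatorname{int}B_1$. A point of $T_j$ has the form $s(\nu_j+y)$ with $\nu_j+y\in F_j$ and $1-\rho_j^2/2\le s\le1$. Hence
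\begin{equation}\label{Tj}
|T_j|\lesssim\rho_j^{d+1},\qquad|x-\nu_j|\lesssim\rho_j\quad\text{on }T_j.
\end{equation}

\emph{Step 1: the size of $\psi$.} We have
\begin{equation}\label{whitney}
\rho_j\lesssim\delta_j\qquad(j\ne1).
\end{equation}
This is trivial if $z_j<0$. Otherwise it follows from $z_j+c_0\rho_j(1-z_j^2)^{1/2}\le1$, which says that the disc in $F_j$ lies in $\{z\le1\}$. Next we claim that
\begin{equation}\label{quadratic}
\psi\gtrsim|x-e|^2\quad\text{on }P.
\end{equation}
Write $x=ze+2\ell u$ with a unit vector $u\perp e$ and $\ell\ge0$. It suffices to show $1-z\gtrsim\ell^2$ when $\ell>\rho_1$. In that case $x':=e+\ell u\notin P$. The segment $[0,x']$ leaves $P$ at a point $sx'\in F_k$, where $\nu_k\cdot x'>1$, $k\ne1$ and $s\ge1/|x'|\gtrsim1$. By \eqref{whitney},
\[
\ell\lesssim|sx'-e|\le\rho_k+\delta_k\lesssim\delta_k.
\]
Also $\ell\,\nu_k\cdot u>1-z_k$, so $1\ge\nu_k\cdot x\ge zz_k+2(1-z_k)$. This gives $1-z\ge z_k(1-z)\ge1-z_k\gtrsim\ell^2$, proving \eqref{quadratic}.

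On $T_j$ we have $\nu_j\cdot x\ge e\cdot x$, so $|x-\nu_j|\le|x-e|$ and $\delta_j\le2|x-e|$. As $|x|\ge1$ there, we also have $1-z\le|x-e|^2/2$. With \eqref{Tj}--\eqref{quadratic}, this shows that
\begin{equation}\label{psi}
\psi\asymp\delta_j^2\quad\text{on }T_j\ (j\ne1),\qquad\psi\asymp\rho_1^2\quad\text{on }T_1.
\end{equation}

\emph{Step 2: the identity.} Let $0<\beta\le1$, $\gamma:=(d+1-\beta)/2$ and $\phi(z):=\psi^{-\gamma}$. All constants below are independent of $\beta$. Put
\[
\mathcal I:=\int_{P\setminus B_1}\phi,\qquad\mathcal R:=\rho_1^2\int_P\frac\phi\psi,\qquad\mathcal D_j:=\int_{F_j}\big(\phi(z)-\phi(z_j)\big)(z-z_j)\ge0.
\]
By \eqref{quadratic}, $|\{x\in P:\psi\le s\}|\lesssim s^{(d+1)/2}$. A dyadic decomposition gives
\begin{equation}\label{remainder}
\mathcal R\lesssim\rho_1^2\sum_{k\ge0}(2^k\rho_1^2)^{\beta/2-1}\lesssim\rho_1^\beta.
\end{equation}
The field $\phi(z)(zx-e)$ is tangent to the unit sphere. Its flux through $F_j$ is $\int_{F_j}\phi(z)(z-z_j)$, which equals $\mathcal D_j$ because $\nu_j$ is the centroid. Since $\phi'=\gamma\phi/\psi$ and $\gamma\ge1$, its divergence in $P$ is
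\begin{align*}
(d+1)z\phi-(1-z^2)\phi'&=\Big(\beta z-\gamma(1-z)+\gamma(1+z)\frac{\rho_1^2}\psi\Big)\phi\\
&\le\Big(\beta-\psi+C\frac{\rho_1^2}\psi\Big)\phi.
\end{align*}
The divergence theorem on $P\setminus B_1$ yields
\begin{equation}\label{identity}
\sum_j\mathcal D_j+\int_{P\setminus B_1}\psi\phi\le\beta\mathcal I+C\mathcal R.
\end{equation}

\emph{Step 3: absorption.} If $j\ne1$ and $z_j\ge0$, then $1-z_j^2\ge\delta_j^2/2$. Using \eqref{psi}, the disc in $F_j$, and \eqref{Tj}, we get
\[
\mathcal D_j\gtrsim\delta_j^{-2\gamma-2}\int_{F_j}(z-z_j)^2\gtrsim\delta_j^{-2\gamma-2}(1-z_j^2)\rho_j^{d+1}\gtrsim\int_{T_j}\phi.
\]
If $z_j<0$, then \eqref{psi} gives $\int_{T_j}\phi\lesssim\int_{T_j}\psi\phi$. It also gives $\int_{T_1}\phi\lesssim\mathcal R$. Summing and using \eqref{identity}, we obtain $\mathcal I\le C_1(\beta\mathcal I+\mathcal R)$ with $C_1=C_1(d)\ge1$. Choose $\beta:=1/(2C_1)$. Since $\phi\gtrsim1$, \eqref{remainder} gives $|P\setminus B_1|\lesssim\mathcal I\lesssim\rho_1^\beta$.
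\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(iv)}]
We return to the original scale. If $P$ meets $\partial Q$, then it contains a point of norm $1$, and $|P\setminus B|\ge2\epsilon_d$. By (ii), this is excluded by \eqref{step} and \eqref{coarse}. So $P\subset\operatorname{int}Q$. For almost every such $W^0$, Propositions \ref{nomerge} and \ref{stable} show that $P$ has $N$ facets and that Lemma \ref{round} applies to each of them. Proposition \ref{landscape} gives the estimate, with $\alpha=\beta/(d-1)$.

Now let $d=2$, and assume only $\#S=N\ge4$. By (i), each tangent edge is bisected by its point of tangency. The two tangent segments from a point to a circle have equal length, so adjacent tangent edges have equal length. Suppose that $P$ meets $\partial Q$. Then every tangent edge is joined, by a chain of tangent edges, to one with an endpoint on $\partial Q$. Each therefore has half-length at least $\sqrt3/2$ and subtends an angle at least $2\pi/3$ at the origin. This contradicts $N\ge4$. So all edges of $P$ are tangent edges and subtend the same angle, and $P$ is regular. Proposition \ref{nomerge} completes the proof.
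\end{proof}

\appendix

\section{}\label{app}

We prove Lemma \ref{loj}. For smooth functions, (a) is the Bochnak--\L ojasiewicz inequality at infinity \cite{DG}, while (b) and (c) are variants of inequalities in \cite{KMP,Gra}. We include proofs because $E$ is not smooth. We use the following standard properties of semialgebraic sets and maps \cite{BCR,vdD}: the Tarski--Seidenberg theorem, semialgebraic choice, the Puiseux expansion of a function of one variable, and the fact that the functions of one variable in a semialgebraic family are $C^1$ and monotone on a uniformly bounded number of intervals covering all but finitely many points of their domains.

The number $E(W)+|B|/2$ is the volume of the polytope
\[
\{(x,s,v)\in Q\times\R^2:0\le s\le v\le1,\ v\le1-g_j(x)\text{ for all }j\}.
\]
For each combinatorial type, the vertices are rational functions of the coefficients, and a triangulation expresses the volume through determinants. So $E$ is semialgebraic, and hence so is $\Gamma$. Along a semialgebraic curve in $\Gamma$, the defining inequality, used in both directions, gives $E'=-G\cdot W'$ at all but finitely many points. Since $W'=r'\omega+r\omega'$, it follows that
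\begin{equation}\label{chain}
\Big|K'-(K-\mu)\frac{r'}r\Big|\le\lambda|\omega'|.
\end{equation}

\smallskip
(a) If the assertion fails, there is a semialgebraic curve in $\Gamma$, with parameter $s\to+0$, along which $r\ge1/s$, $0<\cE\le s$ and $r|G|<s\cE$. The Puiseux expansions give $|\cE'|\gtrsim\cE/s$ and $|W'|\lesssim r/s$. Then $\cE/s\lesssim|G||W'|\lesssim\cE$, which is impossible.

\smallskip
(b) Let $\varphi(r)$ be the supremum of $\min\{1,|K-\mu|/(1+\lambda)\}$ over the pairs with $|W|=r$ and $|K|\le M$, or $0$ if there are none. This function is semialgebraic. If it does not tend to $0$, there is a semialgebraic curve, parametrized by $r\to\infty$, along which $|K|\le M$ and $|K-\mu|\ge c(1+\lambda)$. Since $K$ and $\omega$ are bounded, $rK'\to0$ and $r\omega'\to0$. This contradicts \eqref{chain}. So $\varphi(r)\to0$, and hence $\varphi(r)\le r^{-\epsilon}$ for some $\epsilon>0$ and all large $r$.

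\smallskip
(c) Let $\varphi(y,r):=\min\{1,\inf\lambda\}$, where the infimum is over the pairs with $|W|=r$ and $K=y$. Where $\varphi<1$, choose such a pair, semialgebraically in $(y,r)$, with $\lambda\le\varphi+1/r$. For fixed $r$, \eqref{chain} gives $1\le\lambda|\partial_y\omega|$. The coordinates of $\omega(\cdot,r)$ are bounded, and monotone on a uniformly bounded number of intervals. Therefore
\[
\int_{|y-K_\infty|<1}\frac{dy}{\varphi(y,r)+1/r}\le C
\]
uniformly in $r$. The limit $\varphi_\infty(y):=\lim_{r\to\infty}\varphi(y,r)$ exists and is semialgebraic. By Fatou's lemma, $1/\varphi_\infty$ is integrable near $K_\infty$. Its Puiseux expansions then give $\kappa\in(\frac12,1)$ such that $\varphi_\infty(y)>|y-K_\infty|^\kappa$ in a punctured neighborhood of $K_\infty$. There
\[
r_0(y):=\inf\{R\ge1:\varphi(y,r)\ge|y-K_\infty|^\kappa\text{ for all }r\ge R\}
\]
is finite and semialgebraic. So $r_0(y)\le|y-K_\infty|^{-k}$ for some $k\ge1$ in a smaller punctured neighborhood. For a pair whose $K$ lies in this neighborhood, either $r>r_0(K)$ and $|K-K_\infty|^\kappa\le\lambda$, or $r\le r_0(K)$ and $|K-K_\infty|^\kappa\le r^{-\kappa/k}$. This proves (c). \qed

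\end{document}
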